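\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Hel}{\mathrm{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Hamm}{\operatorname{Hamm}}
\newcommand{\MMSE}{\operatorname{MMSE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Statistical and Low-degree Limits of Block-signal Clustering under Any Known Symmetric Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how the noise distribution shapes the limits of high-dimensional clustering. We consider two balanced clusters whose means differ on randomly chosen blocks of a known partition of the variables. The noise is independent and identically distributed across blocks, with a known symmetric distribution. No condition is placed on its moments, its smoothness or its dependence within a block. We show that two functionals of this distribution locate, up to subpolynomial factors, both the statistical boundary for clustering and the computational boundary in the low-degree sense. A weighted cross-block algorithm attains the latter in polynomial time. The matching lower bound allows arbitrary computation on the unsigned data and a polynomially growing degree in the signs. The low-degree boundary for signal recovery is obtained as well. The results show that the Gaussian phase diagram is not universal, even under finite Fisher information. Laplace noise has the Gaussian statistical boundary, yet admits polynomial-time clustering in part of the region regarded as computationally impossible under Gaussian noise. Symmetric beta noise produces new phases, and under uniform noise the statistical-computational gap disappears.
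\end{abstract}

\section{Introduction}

In imaging, genomics and the Earth sciences, the variables that distinguish two groups of observations often form blocks, and the noise is often far from Gaussian. \cite{SQ} proposed clustering methods for such data, based on block averages and on products of distant blocks. Their guarantees allow sub-Gaussian noise, while their optimality theory is for standard Gaussian noise. This leaves open what the limits are for the non-Gaussian data that motivate the methods. We answer this question for every symmetric noise distribution, when that distribution and the candidate blocks are known.

The Gaussian case is well understood. \cite{JKW} found the statistical boundary for sparse clustering. Evidence that it cannot always be reached efficiently comes from statistical queries \citep{Fan}, low-degree polynomials \citep{LWB,EGV} and reductions from planted clique problems \citep{BB}. \cite{SQ} obtained the corresponding diagram for block signals.

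Beyond Gaussian noise, the main theme has been universality. For regular noise, the thresholds of spiked matrix models depend only on the Fisher information \citep{LKZ,PWBM,Kun}. Closest to our problem, \cite{BB} showed, under a planted clique assumption, that the Gaussian gap persists in a large class of sparse mixtures. Roughly, their class requires a symmetric second difference of the likelihood ratio to be as small as the square of the first difference. A kink in the density already violates this requirement. \cite{Dre} studied optimal misclustering rates in non-Gaussian mixtures, including Laplace mixtures, but not the computational barrier caused by sparsity.

We show that the limits are governed by two quantities. The first, $h$, is the information that one signal block carries about one label. The second, $\Lambda$, is the signal-to-noise ratio of a spectral method that weights each block by its posterior probability of being a signal, computed from the unsigned data. With $n$ observations and $m$ signal blocks on average, the conditions for consistent clustering are, up to subpolynomial factors,
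\begin{equation}\label{eq:law}
\begin{array}{lll}
\text{statistical:} & mh>1, & \max(nh,\Lambda)>1,\\
\text{computational:} & mh>1, & \max(nh^2,\Lambda)>1.
\end{array}
\end{equation}
Sufficiency in the second line is proved by a polynomial-time algorithm, and necessity is proved for a class of low-degree estimators.

The law \eqref{eq:law} recovers the Gaussian boundaries and yields different ones for familiar noise distributions. Table \ref{tab} gives an example in which four distributions share one statistical boundary and have four computational boundaries. The first three have finite Fisher information. It is classical that singularities strong enough to make this information infinite change statistical rates \citep{IH}. Here, singularities too mild to move the statistical boundary still move the computational one by a power of the dimension.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
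\toprule
& Gaussian & Laplace & Biweight & Epanechnikov & Uniform\\
\midrule
Statistical & $1/4$ & $1/4$ & $1/4$ & $1/4$ & $1/2$\\
Low-degree & $3/20$ & $1/6$ & $3/14$ & $1/4$ & $1/2$\\
\bottomrule
\end{tabular}
\caption{Critical values of $r$ from Theorem \ref{th:ex}, for signal strength $p^{-r}$, sample size $p^{0.4}$, block length $p^{0.1}$ and signal proportion $p^{-0.5}$. Larger values mean that weaker signals suffice.}
\label{tab}
\end{table}

Section \ref{sec:set} describes the model. Section \ref{sec:meth} presents the methods, and Section \ref{sec:low} gives the lower bounds. Section \ref{sec:ex} derives explicit phase transitions and a reduction from the Gaussian problem. All proofs are in the Supplementary Material (SM) at the end.

\section{Problem setting}\label{sec:set}

The $p=Nb$ variables are partitioned into $N$ blocks of size $b$. Block $j$ of observation $i$ is
\begin{equation}\label{eq:model}
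X_{ij}=\ell_i s_j v+Z_{ij}\in\mathbb{R}^b,\qquad Z_{ij}\sim Q,\qquad 1\le i\le n,\quad 1\le j\le N.
\end{equation}
The labels $\ell_i$ are uniform on $\{\pm1\}$. The coefficient $s_j$ equals $1$ or $-1$ with probability $\varepsilon/2$ each, and is zero otherwise. All $\ell_i$, $s_j$ and $Z_{ij}$ are independent. The vector $v$ is the signal profile, and $m=N\varepsilon$. This is a block version of the random signal model of \cite{JKW}. The clustering loss is
\[
\Hamm(\hat\ell)=\E\min_{\sigma=\pm1}n^{-1}|\{i:\hat\ell_i\ne\sigma\ell_i\}|.
\]
The following assumptions are in force throughout.

\begin{assumption}\label{as:sym}
The distribution $Q$ is invariant under $x\mapsto-x$, and $Q$, $v$ and $\varepsilon\in(0,1/2]$ are known.
\end{assumption}

\begin{assumption}
$n,N\to\infty$ with $\log n\asymp\log N$. The quantities $b$, $Q$, $v$ and $\varepsilon$ may vary arbitrarily with $N$.
\end{assumption}

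Assumption \ref{as:sym} permits heavy tails, atoms, bounded support and arbitrary dependence inside a block. In other respects the model is narrower than that of \cite{SQ}, whose methods allow unknown noise, unbalanced clusters, dependence between blocks and unknown block endpoints. We do not treat those features.

Let $P_\pm$ be the law of $\pm v+Z_{ij}$ and $M=(P_++P_-)/2$. Let $q_0$, $q_\pm$ and $\bar q$ be the densities of $Q$, $P_\pm$ and $M$ with respect to a symmetric dominating measure, with $q_0$ even and $q_-(x)=q_+(-x)$. With $0/0=0$, define
\[
\rho(x)=\frac{q_+(x)-q_-(x)}{q_+(x)+q_-(x)},\qquad
w(x_1,\ldots,x_n)=\frac{\varepsilon\prod_i\bar q(x_i)}{(1-\varepsilon)\prod_iq_0(x_i)+\varepsilon\prod_i\bar q(x_i)}.
\]
Write $\E_M$ and $\Pb_M$ when $x_1,\ldots,x_n$ are independent with law $M$. The quantities in \eqref{eq:law} are given by
\begin{equation}\label{eq:func}
h=\E_M\rho^2(x_1),\qquad \kappa=\E_M\{w\,\rho^2(x_1)\rho^2(x_2)\},\qquad \Lambda=nm\kappa .
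\end{equation}
Let $\Hel$ be the Hellinger distance, that is, the $L_2$ distance between square roots of densities. Since $2\bar q\le(\sqrt{q_+}+\sqrt{q_-})^2\le4\bar q$, we have $h\le\Hel^2(P_+,P_-)\le2h$. Signal recovery also involves $h'=\Hel^2(M,Q)$.

Write $X_{ij}=y_{ij}U_{ij}$ with $y_{ij}=\pm1$, where $U_{ij}$ is the member of $\{X_{ij},-X_{ij}\}$ with $\rho\ge0$. Ties are broken lexicographically, and $y_{ij}$ is an independent fair sign if $X_{ij}=0$. We call $U=(U_{ij})$ the unsigned data. Put
\[
\rho_{ij}=\rho(X_{ij}),\quad a_{ij}=|\rho_{ij}|,\quad S_j=\sum_ia_{ij}^2,\quad w_j=w(X_{1j},\ldots,X_{nj}),
\]
and $\rho_j=(\rho_{1j},\ldots,\rho_{nj})^\top$. Then $\rho_{ij}=y_{ij}a_{ij}$, and $a_{ij}$, $S_j$ and $w_j$ are functions of $U$.

\begin{lemma}\label{le:sign}
The labels are independent of $U$. Given $(U,\ell)$, the $s_j$ are independent and equal $\pm1$ with probability $w_j/2$ each. Given $(U,\ell,s)$, the signs $y_{ij}$ are independent with means $\ell_is_ja_{ij}$.
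\end{lemma}

Lemma \ref{le:sign} adapts the standard decomposition of a symmetric channel into binary symmetric channels \citep{RU}. The unsigned data say nothing about the labels, but they can indicate where the signals are. The Fisher information does not measure this effect.

We write $L=\log(nN)$, and $A\succ B$ or $B\prec A$ if $A\ge N^\delta B$ for some fixed $\delta>0$ and all large $N$. The letters $c$ and $C$ denote positive constants, and $\|\cdot\|$ is the Euclidean norm. Running times count arithmetic operations, density evaluations and random draws.

\section{Methods for clustering and signal recovery}\label{sec:meth}

Let $T=2nh+3L$, $\tilde w_j=w_j\one(S_j\le T)$ and $K=\lceil\log n\rceil$. Fix disjoint groups $\mathcal G_0,\ldots,\mathcal G_{K+1}$, each of $N'=\lfloor N/(2K+4)\rfloor$ blocks, and form the weighted matrices
\[
A_k=\sum_{j\in\mathcal G_k}\tilde w_j\{\rho_j\rho_j^\top-\operatorname{diag}(\rho_j\rho_j^\top)\}.
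\]
A \emph{pilot} is a unit vector $u\in\mathbb{R}^n$, regarded as a rough guess of the labels. For a pilot, let
\[
\tilde u_i=u_i\one\big(|u_i|\le\sqrt{h/L}\big),\qquad Y_j=\sum_i\tilde u_i\rho_{ij},\qquad \hat\sigma_j^2=\sum_i\tilde u_i^2\rho_{ij}^2 .
\]
We scan the blocks outside $\mathcal G_0\cup\cdots\cup\mathcal G_K$, and say that $u$ \emph{selects} block $j$ if $|Y_j|>6\{L(h+\hat\sigma_j^2)\}^{1/2}$.

\medskip
\noindent\textbf{Algorithm 1 (weighted cross-block clustering).}
\begin{enumerate}
\item If $nh<L^4$, return $\hat\ell=\sign(A_{K+1}\cdots A_1e_1)$, where $e_1=(1,0,\ldots,0)^\top$.
\item Otherwise, take as pilots the normalized nonzero vectors among $\rho_j$ and $A_K\cdots A_1\rho_j$, for $j\in\mathcal G_0$.
\item Choose a pilot that selects the largest number of blocks. Set $\hat s_j=\sign(Y_j)$ on those blocks and $\hat s_j=0$ elsewhere.
\item Return $\hat\ell=\sign(\sum_j\hat s_j\rho_j)$.
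\end{enumerate}

Once the scores and weights are computed, the algorithm takes $O(nN^2)$ operations. The products of pairs of blocks, and the choice by number of discoveries, follow \cite{SQ}. Marginal screening before a spectral step is the idea of \cite{JW}, and score transformations before a spectral step appear in \cite{LKZ} and \cite{PWBM}. The posterior weights let the algorithm use marginal evidence that identifies only a vanishing fraction of the signal blocks.

\begin{theorem}\label{th:alg}
If $mh\ge L^{10}$ and $\max(nh^2,\Lambda)\ge L^{10}$, then Algorithm 1 satisfies $\Hamm(\hat\ell)\to0$.
\end{theorem}

The next theorem concerns signal recovery. It does not require $mh$ to be large, so the signals may be recoverable when the labels are not.

\begin{theorem}\label{th:rec}
The set $\{j:s_j\ne0\}$ can be recovered exactly in polynomial time, with probability tending to one, if either (1) $nh'\ge L^2$, or (2) $m\ge L^2$, $nh\ge L^4$ and $\max(nh^2,\Lambda)\ge L^{10}$.
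\end{theorem}

Without a constraint on running time, a pilot can be found under a weaker condition.

\begin{theorem}\label{th:exh}
If $mh\ge L^{10}$ and $nh\ge L^{10}$, then Steps 3 and 4, with a pilot found by exhaustive search, satisfy $\Hamm(\hat\ell)\to0$.
\end{theorem}

\section{Statistical and low-degree lower bounds}\label{sec:low}

Polynomials in the raw data are poorly suited to irregular noise, because useful statistics include counts in very short intervals. We therefore use a larger class. Let $\mathcal F_D$ consist of the measurable functions $\varphi(U,y)$ that are polynomials of degree at most $D$ in $y$ for each fixed $U$. It contains every polynomial of degree $D$ in the data. It also contains every sum of arbitrary functions of $D$ of the vectors $X_{ij}$, which is the low coordinate degree class of \cite{Kun}. The matrix-vector products in Algorithm 1 have entries in $\mathcal F_{2K+2}$. Following \cite{SW}, define
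\[
\MMSE_D=\inf_{\varphi\in\mathcal F_D}\E(\varphi-\ell_1\ell_2)^2 .
\]
The estimator $\varphi=0$ has risk one.

\begin{theorem}\label{th:stat}
Suppose that $mh\to0$, or that $nh\le1$ and $\Lambda\prec1$. Then $\Hamm(\hat\ell)\to1/2$ for every procedure, and $\MMSE_D\to1$ for every sequence $D$.
\end{theorem}

\begin{theorem}\label{th:ld}
There is an absolute constant $C$ such that, for $n\ge22$ and $D\ge1$,
\[
\MMSE_D\ge1-C\{D^3(\Lambda+nh^2+L^2/n)\}^{1/2}.
\]
\end{theorem}

Theorems \ref{th:alg} and \ref{th:exh}--\ref{th:ld} immediately give the precise form of \eqref{eq:law}.

\begin{corollary}\label{co:main}
(1) Consistent clustering is possible if $mh\succ1$ and $\max(nh,\Lambda)\succ1$. Every procedure has loss tending to $1/2$ if $mh\prec1$ or $\max(nh,\Lambda)\prec1$.

(2) Consistent clustering is possible in polynomial time if $mh\succ1$ and $\max(nh^2,\Lambda)\succ1$. If $mh\prec1$ or $\max(nh^2,\Lambda)\prec1$, then $\MMSE_D\to1$ for $D=\lfloor N^c\rfloor$ and some $c>0$.
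\end{corollary}

The gap between the two parts has a simple description. Suppose that $nh\succ1$ and $m\ge1$, and let $m_*=\sum_j\E w_j^2=m\E_Mw$, which lies between $m^2/N$ and $m$. Under $\Pb_M$, the sum $\sum_{i\ne i'}\rho^2(x_i)\rho^2(x_{i'})$ is of order $(nh)^2$ except with probability $e^{-cnh}$. Hence $\Lambda\asymp nh^2m_*$, and the second computational condition becomes
\[
nh^2\max(1,m_*)\succ1 .
\]
If the unsigned data are uninformative, then $m_*=m^2/N$, and we obtain the division at $m=\sqrt{p/b}$ between the sparse and dense regimes of \cite{SQ}. If $m_*$ is of order $m$, there is no gap.

The following lower bound complements Theorem \ref{th:rec}.

\begin{theorem}\label{th:ldrec}
Suppose that $1\prec m\prec N$ and $nh'\prec1$, and that either $nh\prec1$ or $\max(nh^2,\Lambda)\prec1$. Then, for $D=\lfloor N^c\rfloor$ and some $c>0$,
\[
\inf_{\varphi_1,\ldots,\varphi_N\in\mathcal F_D}m^{-1}\sum_j\E(\varphi_j-|s_j|)^2\to1 .
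\]
\end{theorem}

Theorems \ref{th:ld} and \ref{th:ldrec} are unconditional statements about $\mathcal F_D$. They are evidence of hardness for general polynomial-time algorithms, but not a proof of it. General forms of the low-degree conjecture are false \citep{Buh,Mao}, and we do not assume one.

\section{Phase transitions under non-Gaussian noise}\label{sec:ex}

Let the noise coordinates be independent with an even density $f$, and let $v=(\tau,\ldots,\tau)^\top$. As in \cite{SQ}, we take, up to rounding,
\[
n=p^\theta,\qquad b=p^\alpha,\qquad \varepsilon=p^{-\beta},\qquad \tau=p^{-r},
\]
with fixed $\theta,r>0$, $0\le\alpha<1$ and $0<\beta<1-\alpha$. We call $\eta$ the \emph{statistical boundary} if consistent clustering is possible for $r<\eta$ and every procedure has loss tending to $1/2$ for $r>\eta$. We call $\tilde\eta$ the \emph{low-degree boundary} if Algorithm 1 is consistent for $r<\tilde\eta$ and, for each $r>\tilde\eta$, $\MMSE_D\to1$ with $D$ a positive power of $p$. Let
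\[
r_0=\frac{1-\beta}2,\qquad r_{\rm d}=\frac{1+\theta+\alpha-2\beta}4,\qquad r_{\rm s}=\frac\theta4+\frac\alpha2,
\]
and write $\wedge$ and $\vee$ for minimum and maximum.

\begin{theorem}\label{th:ex}
(1) If $f(x)\propto\exp(-|x|^\gamma)$ with $1/2<\gamma\le2$, then
\[
\eta=r_0\wedge\Big(r_{\rm d}\vee\frac{\theta+\alpha}2\Big),\qquad
\tilde\eta=r_0\wedge\Big(r_{\rm d}\vee r_{\rm s}\vee\frac{\theta+\alpha}{2\gamma+1}\Big).
\]
(2) If $f(x)\propto(1-x^2)^{\nu-1}$ on $(-1,1)$ with $\nu>2$, then
\[
\eta=r_0\wedge\Big(r_{\rm d}\vee\frac{\theta+\alpha}2\vee r_1\Big),\qquad
\tilde\eta=r_0\wedge(r_{\rm d}\vee r_{\rm s}\vee r_1\vee r_2),
\]
where $r_1=(1+\theta+\alpha-\beta)/(\nu+2)$ and $r_2=(1+2\theta+2\alpha-\beta)/(\nu+4)$.

\noindent(3) For the same family with $0<\nu\le2$,
\[
\eta=\tilde\eta=\frac{1-\beta}\nu\wedge\frac{1+\theta+\alpha-\beta}{2\nu}.
\]
\end{theorem}

For $\gamma=2$ and $\theta<1-\alpha$, part (1) gives the clustering boundaries of \cite{SQ}. The statistical boundary does not depend on $\gamma$, while the gap closes as $\gamma$ decreases to $1/2$. For Laplace noise, the new term $(\theta+\alpha)/3$ exceeds $r_{\rm s}$ exactly when $\alpha<\theta/2$. Thus blocks longer than $\sqrt n$ restore the Gaussian diagram. In part (2), the exponent $r_2$ describes a phase in which rare values outside $[-1,1]$ expose a few signal blocks. These give a pilot, which then finds the remaining blocks. The uniform, Epanechnikov and biweight densities correspond to $\nu=1,2,3$.

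For Laplace noise and the other densities with $1\le\gamma\le2$, the remaining gap is also supported by a reduction.

\begin{theorem}\label{th:red}
Let $f(x)\propto\exp(-|x|^\gamma)$ with $1\le\gamma\le2$, and let $r>r_{\rm d}\vee r_{\rm s}\vee\{(\theta+\alpha)/(2\gamma+1)\}$. Suppose that a polynomial-time algorithm clusters consistently at $(\theta,\alpha,\beta,r)$. Then, for every sufficiently small $\delta>0$, a randomized polynomial-time algorithm clusters consistently under standard Gaussian noise at $(\theta,\alpha,\beta-\delta,r-\delta)$. This point lies strictly beyond the Gaussian low-degree boundary.
\end{theorem}

\appendix
\section*{Supplementary Material}

\section{Preliminaries}

\noindent\textbf{Proof of Lemma \ref{le:sign}.}
We have $q_\pm=\bar q(1\pm\rho)$, where $\bar q$ is even and $\rho$ is odd. Under $P_\pm$, therefore, $U_{ij}$ has the same law as under $M$, and $\E(y_{ij}\mid U_{ij})=\pm a_{ij}$. Under $Q$, the sign is fair given $U_{ij}$. The law of $U$ given $(\ell,s)$ thus depends only on $(|s_j|)$ and factorizes over $j$. Bayes' formula completes the proof. \hfill$\square$

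\medskip
Two consequences will be used repeatedly. For a bounded function $\psi$ of the unsigned data in block $j$, and a nonempty set $A$ of observations,
\begin{equation}\label{eq:basic}
\E(w_j\psi)=\varepsilon\E_M\psi,\qquad
\E\Big(\prod_{i\in A}y_{ij}\,\Big|\,U,\ell\Big)=\one(|A|\text{ even})\,w_j\prod_{i\in A}\ell_ia_{ij}.
\end{equation}
Also, given $\ell$ and $s_j\ne0$, the variables $\ell_is_j\rho_{ij}$ are independent, are bounded by one, and have mean $h$ and second moment $h$. We omit the index $j$ when considering a single block.

\begin{lemma}\label{le:mom}
Let $n\ge22$, $T>0$, $t=3T/n$, $\tilde w=w\one(S\le T)$ and $k_d=\E(\tilde w^2a_1^2\cdots a_d^2)$ for $2\le d\le n$. Then
\[
\varepsilon\{\kappa-\Pb_M(S>T)\}\le k_2\le\varepsilon\kappa,\qquad k_d\le k_2t^{d-2}.
\]
Moreover, $\Pb_M(S>T)\le\exp\{(e^x-1)nh-xT\}$ for all $x>0$. In particular, this probability is at most $e^{-3L}$ when $T=2nh+3L$.
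\end{lemma}

\noindent\textbf{Proof.}
The bounds on $k_2$ follow from \eqref{eq:basic}. Sum over distinct indices $i_3,\ldots,i_d\notin\{1,2\}$ and use exchangeability to get
\[
(n-2)(n-3)\cdots(n-d+1)\,k_d\le T^{d-2}k_2 .
\]
The product of integers is at least $\{(n-2)/e\}^{d-2}\ge(n/3)^{d-2}$. The last claim is the Chernoff bound for independent variables in $[0,1]$. \hfill$\square$

\section{Proofs of the upper bounds}

\noindent\textbf{Proof of Theorem \ref{th:alg}.}
Condition on $\ell$, so that the blocks are independent. Call $\omega=\ip u\ell^2$ the overlap of a unit vector $u$.

\emph{(i) One multiplication.} Fix $u$ with $\omega\ge1$, let $A=A_k$, and put $\lambda=N'nk_2$. For this calculation we may multiply coordinate $i$ by $\ell_i$, and so assume that all labels equal one. Let $B$ be one summand of $A$, with entries $B_e$ indexed by pairs $e=\{i,i'\}$. By \eqref{eq:basic}, $\E B_e=k_2$, so
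\[
\E A=(\lambda/n)(\ell\ell^\top-I_n).
\]
Also, $\E(B_eB_{e'})=g_{|e\cup e'|}$, where $g_2=k_2$ and $g_d=\E(\tilde w^3a_1^2\cdots a_d^2)\le k_2t^{d-2}$ for $d=3,4$. Note that $0\le g_4\le g_3$. The matrix $\E B^2$ has diagonal entries $(n-1)g_2$ and other entries $(n-2)g_3$. Hence
\begin{equation}\label{eq:norm}
\E\|Au-\E Au\|^2\le\lambda(1+t\omega),\qquad \|\E Au\|^2\le2\lambda^2\omega/n .
\end{equation}
Next, $\ell^\top Bu=\sum_eB_ez_e$ with $z_e=u_i+u_{i'}$. The identity
\[
g_{|e\cup e'|}=g_4+(g_3-g_4)|e\cap e'|+(g_2-2g_3+g_4)\one(e=e')
\]
gives
\begin{align*}
\E(\ell^\top Bu)^2&\le g_4\Big(\sum_ez_e\Big)^2+g_3\sum_i\Big(\sum_{e\ni i}z_e\Big)^2+g_2\sum_ez_e^2\\
&\le k_2(t^2n^2\omega+4tn^2+2n).
\end{align*}
Here we used $\sum_ez_e=(n-1)\ip u\ell$ and $\sum_{e\ni i}z_e=(n-2)u_i+\ip u\ell$. Thus $\ell^\top Au$ has mean $\lambda(1-1/n)\ip u\ell$ and variance at most $\lambda(nt^2\omega+14T)$.

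Apply Chebyshev's inequality to $\ell^\top Au$ and Markov's inequality to $\|Au\|^2$. Except with probability
\begin{equation}\label{eq:fail}
16(nt^2+14T/\omega)/\lambda+L^{-2},
\end{equation}
we have $|\ell^\top Au|\ge\lambda\sqrt\omega/2$ and $\|Au\|^2\le L^2(2\lambda^2\omega/n+\lambda+\lambda t\omega)$. The overlap of $Au/\|Au\|$ is then at least $\min(n,\lambda\omega,\lambda/t)/(16L^2)$.

\emph{(ii) Iteration.} Suppose that $\Lambda\ge L^{10}$. Since $N'\ge N/(4L)$, Lemma \ref{le:mom} gives $\lambda\ge L^9/8$. Put $\omega_*=\min(n,\lambda/t)/(16L^2)$. Suppose that the starting vector is independent of $A_1,\ldots,A_K$ and has overlap at least $\omega_0$, where
\begin{equation}\label{eq:start}
1\le\omega_0\le\omega_*,\qquad T/\omega_0\le3L^4,\qquad nt^2\le81L^2 .
\end{equation}
Each multiplication uses new blocks. By (i), it takes an overlap $\omega\ge\omega_0$ to at least $\min(\omega_*,e\omega)$, and the failure probability \eqref{eq:fail} is $O(L^{-2})$. After $K$ multiplications the overlap is at least $\omega_*$, with probability $1-O(1/L)$.

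\emph{(iii) The case $nh<L^4$.} As $h\le1$, the hypothesis forces $\Lambda\ge L^{10}$. We have $T\le3L^4$ and $\omega_*=n/(16L^2)$, and \eqref{eq:start} holds for $e_1$ with $\omega_0=1$. Condition on the normalized $K$th iterate $u$, with $\omega\ge\omega_*$. By \eqref{eq:norm}, the expected squared distance from $A_{K+1}u$ to $(\lambda/n)\ip u\ell\ell$ is at most $\lambda(1+t\omega)+\lambda^2/n^2$. Each sign error contributes at least $\lambda^2\omega/n^2$ to this distance. The expected proportion of errors is therefore at most
\[
\frac n{\lambda\omega}+\frac{nt}\lambda+\frac1{n\omega}\to0 .
\]

\emph{(iv) A good pilot when $nh\ge L^4$.} Call a pilot good if $h\omega\ge L^2/16$. Since $m\ge L^2$, the group $\mathcal G_0$ contains a signal block with probability tending to one. For the first such block $j$, Chebyshev's inequality gives $|\ip{\rho_j}\ell|\ge nh/2$ and $\|\rho_j\|^2\le2nh$ with probability tending to one. Its overlap is then at least $\omega_0=nh/8$, so it is good if $nh^2\ge L^2$.

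If $nh^2<L^2$, then $\Lambda\ge L^{10}$, $T\le3nh$, $t\le9h$ and $h<L/\sqrt n$. It follows that
\[
\omega_*\ge\min\{n,L^9/(72h)\}/(16L^2),
\]
that \eqref{eq:start} holds, and that $h\omega_*\ge L^2/16$. By (ii), the pilot from $A_K\cdots A_1\rho_j$ is good with probability tending to one.

\emph{(v) The scan.} Condition also on $s$ and on the pilots, which do not use the scanned blocks. If $s_j=0$, Hoeffding's inequality given $U$ bounds the probability of selection by $2e^{-18L}$. If $s_j\ne0$, then $Y_j$ has mean $s_jh\ip{\tilde u}\ell$ and variance at most $h$, and its centered summands are bounded by $2\sqrt{h/L}$. Bernstein's inequality gives
\[
|Y_j-s_jh\ip{\tilde u}\ell|\le6\sqrt{Lh}
\]
except with probability $2e^{-3L}$. In the same case, $L\hat\sigma_j^2/h$ is a sum of independent variables in $[0,1]$ with total mean at most $L$. Hence $\hat\sigma_j^2\le5h$ except with probability $e^{-3L}$.

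Take a union bound over at most $2N^2$ pairs of a pilot and a block. With probability tending to one, every pilot selects only signal blocks, and gives each of them the sign $s_j\sign\ip{\tilde u}\ell$. Truncation changes $\ip u\ell$ by at most $\sqrt{L/h}$. For a good pilot, every scanned signal block thus satisfies
\[
|Y_j|\ge L\sqrt h/4-7\sqrt{Lh}>6\sqrt{6Lh}
\]
for large $L$, and is selected. The pilot chosen in Step 3 must then also select all of them. So $\hat s=\pm s$ on the scanned blocks.

\emph{(vi) The labels.} At least $N/2$ blocks are scanned. Given only $\ell$, the variables $\ell_is_j\rho_{ij}$ are independent over $j$, with mean and second moment $\varepsilon h$. By Bernstein's inequality, their sum over the scanned blocks is positive for all $i$ except with probability $ne^{-cmh}\to0$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{th:rec}.}
In case (1), select the blocks with $w_j>1/2$. This Bayes rule errs on a given block with probability at most the Hellinger affinity $(1-h'/2)^n\le e^{-L^2/2}$, and a union bound applies. In case (2), parts (iv) and (v) above use only the stated conditions and recover the support on the scanned blocks. Run Steps 2 and 3 twice, with disjoint collections of groups, so that every block is scanned at least once. \hfill$\square$

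\medskip
\noindent\textbf{Proof of Theorem \ref{th:exh}.}
Let $k=\lfloor N'\varepsilon/2\rfloor$, so that $kh\to\infty$. Maximize
\[
\Psi(u,\sigma)=\sum_{j\in\mathcal G_0}\sigma_j\ip u{\rho_j}\one(S_j\le2nh)
\]
over $u\in\{\pm1\}^n$ and vectors $\sigma\in\{0,\pm1\}^{\mathcal G_0}$ with $k$ nonzero entries. With probability tending to one, $\mathcal G_0$ has at least $k$ signal blocks, and each satisfies $S_j\le2nh$ and $s_j\ip\ell{\rho_j}\ge7nh/8$. The maximum is then at least $7knh/8$. On this event we may drop the indicators of the signal blocks from $\Psi$, and we do so.

Condition on $(\ell,s)$ and fix $(u,\sigma)$ with $|\ip u\ell|\le n/2$. Use $e^x\le1+x+x^2$ for $|x|\le1$ on signal blocks, and Hoeffding's lemma given $U$ on the others. Each of the $k$ summands has moment generating function at most $\exp(nh/16+nh/64)$ at $1/8$. Therefore $\Pb(\Psi\ge7knh/8)\le e^{-knh/32}$.

There are at most $2^n(2N)^k=e^{o(knh)}$ pairs $(u,\sigma)$. Hence the maximizer satisfies $|\ip u\ell|>n/2$ with probability tending to one. Then $u/\sqrt n$ is a good pilot, and parts (v) and (vi) apply. \hfill$\square$

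\section{Proofs of the lower bounds}

Fix $T>0$, with $t$ and $\tilde w$ as in Lemma \ref{le:mom}. Let $\mathcal A$ be the event that $s_j=0$ whenever $S_j>T$. Then $\Pb(\mathcal A^c)\le m\Pb_M(S>T)$. Given $U$ and $\mathcal A$, Lemma \ref{le:sign} holds with $\tilde w_j$ in place of $w_j$. Denote expectation in this model by $\tilde\E_U$.

Call a set $F$ of pairs $(i,j)$ admissible if every block $j$ occurs in it an even number of times. Let $\partial F$ be the set of observations $i$ that occur an odd number of times, and put
\[
y^F=\prod_{(i,j)\in F}y_{ij},\qquad
\mu_F=\prod_{j\text{ occurs in }F}\tilde w_j\prod_{(i,j)\in F}a_{ij}.
\]
By \eqref{eq:basic}, $\tilde\E_U(y^F\prod_{i\in A}\ell_i)$ equals $\mu_F$ if $F$ is admissible and $\partial F=A$, and is zero otherwise. Let $V_k$ and $W_k$ be the sums of $\mu_F^2$ over admissible sets of size $2k$ with $\partial F=\emptyset$ and $\partial F=\{1,2\}$, respectively.

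\begin{lemma}\label{le:gen}
Let $\Xi=\sigma_1+\cdots+\sigma_n$ be a sum of independent fair signs, and let
$\Phi(x)=\exp[m\kappa t^{-2}\{\cosh(tx)-1\}]=\sum_k\Phi_kx^{2k}$. Then
\[
\E V_k\le\Phi_k\E\Xi^{2k},\qquad \E W_k\le\frac{\Phi_k\E\Xi^{2k+2}}{n(n-1)}.
\]
\end{lemma}

\noindent\textbf{Proof.}
Let $e_d(\sigma)$ be the elementary symmetric polynomial of degree $d$. By independence of the blocks,
\[
\sum_{F\text{ admissible}}z^{|F|}\,\E\mu_F^2\prod_{i\in\partial F}\sigma_i
=\Big\{1+\sum_{d\ge2\text{ even}}k_dz^de_d(\sigma)\Big\}^N .
\]
Compare series coefficient by coefficient in the monomials $z^d\prod_{i\in A}\sigma_i$, using $\sigma_i^2=1$. For series with nonnegative coefficients, products preserve this order. Now $e_d(\sigma)$ is dominated by $\Xi^d/d!$, the power $(1+G)^N$ is dominated by $e^{NG}$, and $k_d\le\varepsilon\kappa t^{d-2}$. The right side is thus dominated by $\Phi(z\Xi)$. Extract the coefficients of $z^{2k}$ and $z^{2k}\sigma_1\sigma_2$. By symmetry,
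\[
n(n-1)\E(\sigma_1\sigma_2\Xi^{2k})=\E\{(\Xi^2-n)\Xi^{2k}\}\le\E\Xi^{2k+2},
\]
which proves both bounds. \hfill$\square$

\medskip
Below, $\|\cdot\|_q$ is the $L_q$ norm for fixed $U$ and independent fair signs $y$. We use that the even moments of $\Xi/\sqrt n$ are at most those of a standard normal variable.

\medskip
\noindent\textbf{Proof of Theorem \ref{th:stat}.}
It suffices to show that $\E(\varphi\ell_1\ell_2)\to0$ uniformly over statistics with $|\varphi|\le1$. Indeed, symmetry then gives $\E\ip{\hat\ell}\ell^2=o(n^2)$ for every $\hat\ell$. Taking $\varphi$ to be the posterior mean of $\ell_1\ell_2$ gives the claim on $\MMSE_D$.

If $mh\to0$, reveal $s$ and $\ell_2,\ldots,\ell_n$. The two possible laws of the first observation have squared Hellinger distance at most $2h\sum_j|s_j|$. Their expected total variation distance is at most $\sqrt{2mh}\to0$.

Now suppose that $nh\le1$ and $\Lambda\le N^{-\delta}$, and take $T=(\delta/4)\log N$. Lemma \ref{le:mom} with $x=8/\delta$ gives $\Pb(\mathcal A^c)=O(1/N)$. Expanding $\varphi$ in the monomials $y^F$ and applying the Cauchy--Schwarz inequality gives $|\tilde\E_U(\varphi\ell_1\ell_2)|^2\le\sum_kW_k$. Since $|t\Xi|\le3T$,
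\[
\Phi(\Xi)\le\exp\{\Lambda e^{3T}\Xi^2/(2n)\}\le\exp\{\Xi^2/(4n)\}
\]
for large $N$. Lemma \ref{le:gen} now gives $\E\sum_kW_k\le2^{3/2}/(n-1)\to0$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{th:ld}.}
Take $T=2nh+3L$ and $\Delta=\max(\Lambda,nt^2)$, so that $\Delta\le162(\Lambda+nh^2+L^2/n)$. We may assume $16D^3\Delta\le1$, since the claim is otherwise trivial. The series $\Phi(\sqrt n\,x)$ is dominated by $\exp\{\cosh(\sqrt\Delta\,x)-1\}$. As $\exp(\cosh1-1)<2$, this gives $n^k\Phi_k\le\Delta^k$. By Lemma \ref{le:gen} and $(2k-1)!!\le k^k$,
\begin{equation}\label{eq:VW}
\E V_k\le(k\Delta)^k,\qquad \E W_k\le(3k\Delta)^k\qquad(k\ge1).
\end{equation}

We next show that the monomials of degree at most $D$ are nearly orthonormal under $\tilde\E_U$. This route to estimation lower bounds is also used by \cite{CGGV}. We verify it by hypercontractivity: a polynomial $R$ of degree at most $d$ in fair signs satisfies $\|R\|_q\le(q-1)^{d/2}\|R\|_2$ for $q\ge2$ \citep[Theorem 9.21]{OD}.

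Let $R_k=\sum\mu_Fy^F$, summed over the sets that define $V_k$. For $\varphi\in\mathcal F_D$,
\[
\tilde\E_U\varphi^2=\|\varphi\|_2^2+\sum_{k=1}^D\ip{R_k}{\varphi^2},
\]
where the inner product is taken under fair signs. By H\"older's inequality and hypercontractivity,
\[
|\ip{R_k}{\varphi^2}|\le\|R_k\|_{2D+1}\|\varphi\|_{2+1/D}^2\le e(2D)^kV_k^{1/2}\|\varphi\|_2^2 .
\]
Consequently,
\begin{equation}\label{eq:orth}
\tilde\E_U\varphi^2\ge(1-\Gamma)\|\varphi\|_2^2,\qquad \Gamma=e\sum_{k=1}^D(2D)^kV_k^{1/2}.
\end{equation}
With $W=\sum_{k=1}^DW_k$, we also have $\tilde\E_U(\varphi\ell_1\ell_2)\le\|\varphi\|_2W^{1/2}$. If $\Gamma\le1/2$, minimizing over $\|\varphi\|_2$ gives $\tilde\E_U(\varphi-\ell_1\ell_2)^2\ge1-2W$. For every $U$, this risk is therefore at least $1-2\Gamma-2W$. The loss is nonnegative on $\mathcal A^c$, so
\[
\MMSE_D\ge1-\Pb(\mathcal A^c)-2\E\Gamma-2\E W .
\]
Finally, $\Pb(\mathcal A^c)\le e^{-2L}\le\Delta^{1/2}$, and \eqref{eq:VW} gives $\E\Gamma+\E W\le C(D^3\Delta)^{1/2}$. \hfill$\square$

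\medskip
\noindent\textbf{Proof of Theorem \ref{th:ldrec}.}
The zero estimator has normalized risk one, so only the lower bound needs proof. Consider any data whose laws given $s_j=0$ and given $s_j\ne0$ are at total variation distance $d$. The posterior mean $\hat\pi$ of $|s_j|$ satisfies $\E(\hat\pi\mid s_j=0)\le2\varepsilon$, and hence $\E(\hat\pi\mid s_j\ne0)\le2\varepsilon+d$. Its risk is $\varepsilon\{1-\E(\hat\pi\mid s_j\ne0)\}$.

If $nh\prec1$, apply this to the full data, for which $d\le\sqrt n\,\Hel(P_+,Q)\le\sqrt{nh}+\sqrt{nh'}\to0$. This proves the claim in that case.

In the other case, apply it to $U$ to obtain $\E_Mw\le2\varepsilon+\sqrt{nh'}\to0$. Use the notation of the previous proof, with $c$ so small that $D^3\Delta\to0$. The expectation $\tilde\E_U\{(|s_j|-\tilde w_j)y^F\}$ equals $(1-\tilde w_j)\mu_F$ if $F$ is admissible, $\partial F=\emptyset$ and $j$ occurs in $F$. It is zero otherwise. An admissible set of size $2k$ involves at most $k$ blocks. On $\{\Gamma\le1/2\}$, applying \eqref{eq:orth} to each $\varphi_j-\tilde w_j$ gives
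\[
\sum_j\tilde\E_U(\varphi_j-|s_j|)^2\ge\sum_j\tilde w_j(1-\tilde w_j)-2\sum_{k=1}^DkV_k .
\]
The last sum is at most $\Gamma^2$. The first sum on the right has mean $m\{1-o(1)\}$ and variance at most $m$. Since $m\to\infty$, $\E\Gamma\to0$ and $\Pb(\mathcal A)\to1$, the claim follows. \hfill$\square$

\section{Proofs for Section \ref{sec:ex}}

Write $f_\tau(x)=f(x-\tau)$. Let $\mathcal B\subset\{f>0\}$ be a symmetric set on which
\[
f_{\pm\tau}/f=1\pm\xi+\zeta,\qquad \xi\text{ odd},\quad \zeta\text{ even},\quad |\xi|,|\zeta|\le1 .
\]
Let $\pi$ be the larger of the masses of $\mathcal B^c$ under $f$ and $f_\tau$, and put
\[
I=\int_{\mathcal B}\xi^2f,\qquad J=\int_{\mathcal B}(\zeta^2+\xi^4)f .
\]
Then $\Hel^2(f_\tau,f)\le2\pi+I+J$. For one block, let $\mathcal E$ be the event that all its $nb$ observed values lie in $\mathcal B$.

\begin{lemma}\label{le:w}
Suppose that $nb(\pi+J)\le1$ and $nb^2I^2\le1$. For any fixed $\delta,C>0$ and large $p$, the event $\mathcal E\cap\{w>\varepsilon p^\delta\}$ has probability at most $p^{-C}$ under both $Q^n$ and $M^n$. Consequently,
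\begin{equation}\label{eq:kup}
\kappa\le\varepsilon p^\delta h^2+nb\pi h^2+2b\pi h+p^{-C}.
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
On $\mathcal E$, let $G=\prod_i\bar q(x_i)/q_0(x_i)$, so that $w\le2\varepsilon G$. For an integer $k\ge2$ and fair signs $\sigma_1,\ldots,\sigma_k$,
\[
\E_{Q^n}(G^k\one_{\mathcal E})=\bigg[\E_\sigma\bigg\{\int_{\mathcal B}\prod_{l=1}^k(1+\sigma_l\xi+\zeta)f\bigg\}^b\bigg]^n .
\]
Expand the product. Odd powers of $\xi$ integrate to zero, and $\int_{\mathcal B}\zeta f\le\pi$. Apart from $1$, $\zeta$ and $\xi^2$, each remaining monomial is bounded in absolute value by $\zeta^2+\xi^4$. The integral thus lies between $0$ and $1+e_2(\sigma)I+C_k(\pi+J)$. Since $e_2(\sigma)$ is bounded and has mean zero, Hoeffding's lemma gives
\[
\E_{Q^n}(G^k\one_{\mathcal E})\le\exp[C_k\{nb^2I^2+nb(\pi+J)\}]=O(1).
\]
On $\mathcal E$ we have $dM^n=G\,dQ^n$. Markov's inequality with large $k$ proves the first claim. For \eqref{eq:kup}, split $\mathcal E^c$ according to the observation that has a value outside $\mathcal B$. Observations $1$ and $2$ each contribute at most $b\pi h$ to \eqref{eq:func}, and each other observation contributes at most $b\pi h^2$. \hfill$\square$

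\medskip
\noindent\textbf{Proof of Theorem \ref{th:ex}.}
We evaluate $h$ and $\Lambda$ and apply Corollary \ref{co:main}.

\emph{One-dimensional estimates.} In part (1), take $\mathcal B=\{|x|\le\tau^{-1/2}\}$, so that $\pi$ is smaller than every power of $1/p$. For $|x|\le2\tau$, both $\xi$ and $\zeta$ are $O(\tau^\gamma)$. On the rest of $\mathcal B$, Taylor's formula gives $\xi=O(\tau|x|^{\gamma-1})$ and $\zeta=O\{\tau^2(|x|^{\gamma-2}+|x|^{2\gamma-2})\}$. Hence
\[
I\lesssim\tau^2,\qquad J\lesssim(\tau^{2\gamma+1}+\tau^4)L .
\]
In parts (2) and (3), put $d=1-|x|$ and $\mathcal B=\{d\ge C\tau\}$, with $C$ large. There $f\asymp d^{\nu-1}$, $\xi=O(\tau/d)$ and $\zeta=O(\tau^2/d^2)$. Hence
\[
\pi\asymp\tau^\nu,\qquad J\lesssim\tau^{\nu\wedge4}L,\qquad I\lesssim\tau^2\ \ (\nu>2),\qquad I\lesssim\tau^\nu L\ \ (\nu\le2).
\]

\emph{Facts common to parts (1) and (2).} The estimates give $\Hel^2(f_\tau,f)\lesssim\tau^2$. Conversely, since $f$ has finite variance, the Cauchy--Schwarz inequality gives $2\tau=\int x(f_\tau-f_{-\tau})\lesssim\Hel(f_\tau,f_{-\tau})$. Taking products over a block, $h\asymp1\wedge b\tau^2$. If $r\le\alpha/2$, then $h\asymp1$ and Algorithm 1 is consistent, in agreement with the formulas. Assume from now on that $r>\alpha/2$. Then
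\begin{equation}\label{eq:exp}
mh\asymp p^{2(r_0-r)},\quad nh\asymp p^{\theta+\alpha-2r},\quad nh^2\asymp p^{4(r_{\rm s}-r)},\quad nm\varepsilon h^2\asymp p^{4(r_{\rm d}-r)}.
\end{equation}
The case $r>r_0$ is settled by $mh\prec1$, so assume $r\le r_0$.

Let $h_0=\int\rho^2dQ$. By the triangle inequality and the convexity of $\Hel^2$, we have $\sqrt{h_0}\le\sqrt h+\Hel(P_+,Q)\lesssim\sqrt h$. By \eqref{eq:basic} and the Cauchy--Schwarz inequality,
\[
(\varepsilon h^2)^2=\{\E(wa_1^2a_2^2)\}^2\le\varepsilon\kappa\{(1-\varepsilon)h_0^2+\varepsilon h^2\}.
\]
Thus $\kappa\gtrsim\varepsilon h^2$, and $\Lambda\succ1$ whenever $r<r_{\rm d}$.

\emph{Part (1).} Suppose that $r<(\theta+\alpha)/(2\gamma+1)$. Count the values of a block that lie in $[-\tau/2,\tau/2]$. This count is binomial with $nb$ trials under both $Q^n$ and $M^n$. The success probabilities are of order $\tau$ and differ by at least $c\tau^{1+\gamma}$. Some test therefore has error probabilities at most $\exp(-cnb\tau^{2\gamma+1})$. The Bayes error $\E\min(w,1-w)$ is no larger, so $\E_M(1-w)=\varepsilon^{-1}\E\{w(1-w)\}$ is smaller than every power of $1/p$. It follows that $\Lambda\asymp(mh)(nh)\succ1$.

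If instead $r>r_{\rm s}\vee\{(\theta+\alpha)/(2\gamma+1)\}$, Lemma \ref{le:w} applies, and gives $\Lambda\prec1$ for $r>r_{\rm d}$. This range includes every $r>(\theta+\alpha)/2$. Together with \eqref{eq:exp}, these facts give both boundaries.

\emph{Part (2).} Under $M$, a vector $x_i$ has a coordinate outside $[-1,1]$ with probability of order $1\wedge b\tau^\nu$. In that event $a_i=1$ and $w=1$. Considering this event for $i=1$, and then for some $i\ge3$, gives
\[
\kappa\gtrsim b\tau^\nu h,\qquad \kappa\gtrsim(1\wedge nb\tau^\nu)h^2 .
\]
Moreover,
\[
nmb\tau^\nu h\asymp p^{(\nu+2)(r_1-r)},\qquad n^2mb\tau^\nu h^2\asymp p^{(\nu+4)(r_2-r)}.
\]
If $nb\tau^\nu\ge1$, then $nh\gtrsim1$ and $\Lambda\gtrsim mh$. In all cases, therefore, $\Lambda\succ1$ when $r<r_0\wedge(r_1\vee r_2)$.

Conversely, $r_1<r\le r_0$ implies $nb\tau^\nu\prec1$. If also $r>r_{\rm s}$, Lemma \ref{le:w} applies, and gives $\Lambda\prec1$ for $r>r_{\rm d}\vee r_1\vee r_2$. This yields $\tilde\eta$. It also yields $\eta$, because $r_{\rm s}<(\theta+\alpha)/2$ and $r_2$ lies between $r_1$ and $(\theta+\alpha)/2$.

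\emph{Part (3).} Let $z=1\wedge b\tau^\nu$. The event in part (2) gives $h\gtrsim z$ and, applied to both $i=1$ and $i=2$, $\kappa\gtrsim z^2$. The one-dimensional estimates give $h\lesssim zL$, and $\kappa\le h^2$ always. So $mh$ and $\Lambda$ equal $mz$ and $nmz^2$ up to logarithms. Below the stated boundary, both are $\succ1$. Above it, either $mz\prec1$, or $mz\gtrsim1$ and $nmz^2\prec1$. In the latter case $nh\prec1$ as well, and Corollary \ref{co:main} applies. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{th:red}.}
Take $0<\delta<\beta\wedge(r-\alpha/2)$. In the Gaussian problem, the signal proportion is $\bar\varepsilon=\varepsilon p^\delta$. Let $s'_j$ be its coefficients and $y'_{ij}$ the signs of its block sums. Given $(\ell,s')$, these signs are independent with means $\ell_is'_j\bar a$, where $\bar a\asymp p^\delta\sqrt b\,\tau$.

Independently, simulate unsigned data $U$ from \eqref{eq:model} with noise $f$. Lemma \ref{le:w} gives $\max_jw_j\le\bar\varepsilon$ with probability tending to one. To bound $a_{ij}$, note that $\rho(x)=\tanh\{\sum_{l\le b}\psi(x_l)/2\}$, where
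\[
\psi(x)=|x+\tau|^\gamma-|x-\tau|^\gamma
\]
is odd and $|\psi(x)|\le C\tau(1+|x|)$. All simulated values lie in $[-L^2,L^2]$ with probability tending to one. Set $\psi$ to zero outside this interval. It is then bounded by $C\tau L^2$, and has mean zero under $f$. Its mean under $f_{\pm\tau}$ is $O(\tau^2L^2)$, because $\Hel(f_\tau,f)\lesssim\tau$. Hoeffding's inequality and $b\tau^2\le1$ give $\max_{ij}a_{ij}\le CL^3\sqrt b\,\tau\le\bar a$ with probability tending to one.

On these events, retain block $j$ with probability $w_j/\bar\varepsilon$. In a retained block, set $y_{ij}=y'_{ij}$ with probability $a_{ij}/\bar a$. Let all other $y_{ij}$ be fair signs, with all choices independent. By Lemma \ref{le:sign}, the joint law of $\ell$ and $(y_{ij}U_{ij})$ is within $o(1)$ in total variation of model \eqref{eq:model} with noise $f$. The assumed algorithm therefore clusters the Gaussian observations consistently. Finally, the strict inequality $r>r_{\rm d}\vee r_{\rm s}$ persists at $(\beta-\delta,r-\delta)$ for small $\delta$. \hfill$\square$

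\end{document}
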